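\documentclass[12pt,a4paper]{article}

\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}_\kappa}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Argmin}{\mathop{\mathrm{Argmin}}}
\algrenewcommand\alglinenumber[1]{\footnotesize Step #1:}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Global minimisation of abstract convex functions with the optimal number of mirror steps}
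\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many subproblems of the abstract mirror descent method must be solved to minimise an abstract convex function globally, to accuracy $\eps$. Suppose that the abstract linear functions form a space of fixed dimension $d\geq2$ modulo constants, and that the mirror may change between iterations, with condition number at most $\kappa$. Then the optimal number is of order $\min\{\sqrt\kappa\,\eps,\sqrt\eps\}^{-(d-1)}$. One deterministic algorithm attains it for every $\kappa$, and the lower bound holds for randomised methods. For a maximum of finitely many abstract linear functions, a variable mirror needs $O(\log^d(1/\eps))$ steps, while every fixed strongly convex mirror needs $\Omega(\eps^{-(d-1)})$. We also show that the abstract mirror descent recursion itself can minimise all abstract convex functions only under hidden convexity.

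\medskip
\noindent\textbf{Keywords:} abstract convexity, mirror descent, oracle complexity, inscribed ellipsoids

\noindent\textbf{MSC Classification:} 90C26, 90C60, 52A01, 52A27
\end{abstract}

\section{Introduction}

Abstract convexity, which goes back to Kutateladze and Rubinov~\cite{KR}, studies the upper envelopes of a prescribed family $L$ of functions on a set $X$. Such envelopes retain a subdifferential that carries global information~\cite{PR,Rubinov}, and this makes the theory a natural setting for the problem
\begin{equation}\label{problem}
  \text{minimise } f(x) \text{ subject to } x\in X.
\end{equation}

The classical algorithms in this setting are generalised cutting plane methods~\cite{Andramonov,ARG,PR,Rubinov}. Their subproblem is to minimise over $X$ the maximum of a growing number of functions from $L$. Proximal algorithms for a class of quadratic minorants are studied in~\cite{BLT}. D\'iaz Mill\'an and Ugon~\cite{DU} proposed an abstract mirror descent method, whose subproblem is to minimise $\phi-\lambda$ over $X$, for a reference function $\phi$ and a single $\lambda\in L$. We call this subproblem a \emph{mirror step}. They proved convergence under an inequality linking the subgradients of $f$ with the Bregman divergence of $\phi$.

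We ask what mirror steps can achieve without such an inequality. \emph{Are they enough to minimise every abstract convex function, how many are needed, and does it help to change the mirror?}

We answer these questions when $L$ has finite dimension $d\geq 2$ modulo constants, under a compactness assumption. Let $N(\eps,\kappa)$ be the number of steps that the best method needs to reach accuracy $\eps$, if its mirrors have condition number at most $\kappa\in[1,\infty]$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that
\begin{equation}\label{eq:main}
  N(\eps,\kappa)\asymp
  \begin{cases}
    (\sqrt\kappa\,\eps)^{-(d-1)} & \text{if } 1\leq\kappa\leq 1/\eps,\\
    \eps^{-(d-1)/2} & \text{if } \kappa\geq1/\eps,
  \end{cases}
\end{equation}
with constants that depend only on $d$. No fixed strongly convex mirror has a better exponent than $d-1$ (Theorem~\ref{thm:fixed}), so changing the mirror halves the exponent. The halved exponent is optimal even for methods that know $X$ and may solve arbitrary subproblems on it. For finite maxima the gain is larger: the same algorithm then needs only $O(\log^d(1/\eps))$ steps (Theorem~\ref{thm:finite}).

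In our setting, \eqref{problem} amounts to minimising a convex function over an arbitrary compact subset of $\R^d$. The usual packing argument for cutting plane methods gives $O(\eps^{-d})$ iterations. The centerpoint method of Basu and Oertel~\cite{BO} treats general closed sets, but it uses the set explicitly. Its general bound involves the Helly number of the set, which is already infinite for a circle. We know of no earlier bound of order $\eps^{-(d-1)/2}$ for all compact sets, even for the number of subgradients alone.

Our algorithm combines the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh~\cite{TKE} with the removal of regions known to be empty. Har-Peled, Kumar, Mount and Raichel~\cite{HKMR} use the latter idea to explore a set through nearest neighbour queries. The exponent $(d-1)/2$ is familiar from convex approximation. In particular, Abdelkader and Mount~\cite{AM} approximate a given convex body by a union of $O(\eps^{-(d-1)/2})$ ellipsoids, and Arya, Arya, da Fonseca and Mount~\cite{AAFM} count Macbeath regions according to their volume. Two further difficulties arise here. The body is not given, but is cut during the search at points that the method cannot choose. Moreover, the eccentricity of the ellipsoids is restricted.

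The paper is organised as follows. Section~\ref{sec:prelim} fixes the notation and the model of computation. Section~\ref{sec:ellipsoids} contains the geometric estimates. The algorithm and its complexity are presented in Section~\ref{sec:algorithm}, and the lower bounds in Section~\ref{sec:lower}. In Section~\ref{sec:md} we return to the recursion of~\cite{DU} and show why a different algorithm is needed.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a nonempty set, and let $L$ be a linear space of real functions on $X$ with basis $1,\psi_1,\dots,\psi_d$, where $d\geq2$. We write $\psi=(\psi_1,\dots,\psi_d)$ and $S=\psi(X)$. By linear independence, $S$ lies in no hyperplane of $\R^d$. Each $u\in L$ has the form $a+\langle g,\psi\rangle$, and we call $g$ its \emph{slope}. The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $B$. The letter $C$ denotes positive constants that depend only on $d$.

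\begin{definition}[Abstract convexity and subdifferential~\cite{Rubinov}]
A function $f:X\to\R$ is \emph{$L$-convex} if $f=\sup_{u\in U}u$ for some $U\subset L$. Its \emph{$L$-subdifferential} $\partial_Lf(x)$ consists of those $u\in L$ for which $f(y)-f(x)\geq u(y)-u(x)$ for all $y\in X$.
\end{definition}

We work under the following assumption.

\begin{assumption}\label{ass}
The set $S$ is a compact subset of $B$, and $f:X\to\R$ is a supremum of functions from $L$ with slopes in $B$.
\end{assumption}

Then $f=F\circ\psi$ for a convex $1$-Lipschitz function $F$ on $\R^d$. Hence $f$ attains its minimum, and at every point it has an $L$-subgradient with slope in $B$. An \emph{$\eps$-solution} is a point $x$ with $f(x)\leq\min f+\eps$. The radii are only a normalisation: if $\|\psi\|\leq r_1$ and the slopes have norm at most $r_2$, one replaces $\eps$ by $\eps/(r_1r_2)$.

\begin{definition}[Mirror step]
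A \emph{mirror} is a continuous convex function $\Phi:B\to\R$. It defines the $L$-convex function $\phi=\Phi\circ\psi$. Given $\lambda\in L$, a \emph{mirror step} finds a point of $\Argmin_X(\phi-\lambda)$.

The mirror is \emph{$\kappa$-conditioned} if $\Phi-\frac\mu2\|\cdot\|^2$ and $\frac{\kappa\mu}2\|\cdot\|^2-\Phi$ are convex on $B$ for some $\mu>0$. By convention, every mirror is $\infty$-conditioned.
\end{definition}

After expanding the Bregman divergence, the method of~\cite{DU} with step sizes $c_k>0$ reads
\begin{equation}\label{eq:md}
  x_k\in\Argmin_X(\phi-\lambda_k),\qquad u_k\in\partial_Lf(x_k),\qquad \lambda_{k+1}=\lambda_k-c_ku_k.
\end{equation}
We consider all methods built from the first two operations in~\eqref{eq:md}.

\begin{definition}[Complexity]
In one \emph{step}, a method chooses a mirror and the slope of $\lambda$, using the previous answers and possibly randomness. The answer consists of a point $x\in\Argmin_X(\phi-\lambda)$, the values $\psi(x)$ and $f(x)$, and the slope $g\in B$ of an element of $\partial_Lf(x)$. The method has no other access to the problem.

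We denote by $N(\eps,\kappa)$ the least $N$ for which some method, using at most $N$ steps with $\kappa$-conditioned mirrors, returns an $\eps$-solution with probability at least $1/2$. This must hold for every problem satisfying Assumption~\ref{ass} and every valid choice of the answers.
\end{definition}

For $\delta>0$ we put
\[ w_\kappa(\delta)=\min\{\sqrt\kappa\,\delta,\sqrt\delta\}, \]
so that the right-hand side of~\eqref{eq:main} is $w_\kappa(\eps)^{1-d}$.

A \emph{convex body} is a compact convex set with nonempty interior. For $y$ in a convex body $K$, let $\delta_K(y)=\dist(y,\partial K)$. We will use the existence and the standard properties of self-concordant barriers, in the following form.

\begin{proposition}[{\cite[Theorem 2.5.1]{NN}, \cite[Sections 4.1 and 4.2]{Nesterov}}]\label{prop:barrier}
There is $\nu\geq1$, depending only on $d$, with the following property. For every convex body $K\subset\R^d$ there is a $C^3$ function $b$ on $\inte K$, with positive definite Hessian $H$, such that for all $y\in\inte K$ and $h\in\R^d$:
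\begin{enumerate}[label=(\alph*)]
\item if $\langle H(y)h,h\rangle\leq1$, then $y+h\in K$;
\item if $y+h\in K$, then $\langle\nabla b(y),h\rangle\leq\nu$;
\item if $y+h\in K$ and $\langle\nabla b(y),h\rangle\geq0$, then $\langle H(y)h,h\rangle\leq(\nu+2\sqrt\nu)^2$.
\end{enumerate}
\end{proposition}

Applying (b) and (c) to vectors $\pm h$ of length $\delta_K(y)$ gives
\begin{equation}\label{eq:barrier}
  \|\nabla b(y)\|\leq\frac{\nu}{\delta_K(y)},\qquad H(y)\preceq\frac{9\nu^2}{\delta_K(y)^2}\,I.
\end{equation}

\section{Inscribed Ellipsoids of Bounded Eccentricity}\label{sec:ellipsoids}

Fix $\kappa\in[1,\infty]$. Let $\E$ be the family of ellipsoids $E=P^{1/2}B$, where $P$ is a positive definite matrix with condition number at most $\kappa$. We write $\|h\|_E=\langle P^{-1}h,h\rangle^{1/2}$. For a convex body $K$ and $y\in\inte K$, define
\[ v_K(y)=\max\{\vol E: E\in\E,\ y+E\subset K\}. \]
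By compactness, the maximum is attained and $v_K$ is upper semicontinuous.

The first lemma adapts John's argument~\cite{John}, and a basic property of Macbeath regions~\cite{ELR}, to the family $\E$.

\begin{lemma}\label{lem:john}
Let $y\in\inte K$ and $E'\in\E$.
\begin{enumerate}[label=(\roman*)]
\item If $E$ attains $v_K(y)$ and $y+E'\subset K$, then $E'\subset\sqrt d\,E$.
\item If $y-h\in K$ and $y+h+E'\subset K$, then $y+\frac12E'\subset K$. In particular, $v_K(y+h)\leq2^dv_K(y)$ whenever $y-h\in K$ and $y+h\in\inte K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusion $y+P^{1/2}B\subset K$ means that
\[ \langle P\theta,\theta\rangle\leq\Big(\max_{y'\in K}\langle\theta,y'-y\rangle\Big)^2\quad\text{for all }\theta\in\R^d, \]
which is a convex condition on $P$. So is the bound on the condition number, because the largest eigenvalue is convex and the smallest is concave. Let $P$ and $P'$ be the matrices of $E$ and $E'$. By maximality, the derivative of $\log\det((1-t)P+tP')$ at $t=0$ is nonpositive. Thus $P^{-1/2}P'P^{-1/2}$ has trace at most $d$, and so $P'\preceq dP$. This proves (i).

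For (ii), note that $y+\frac12E'=\frac12(y-h)+\frac12(y+h+E')$.
\end{proof}

The next lemma says that $v_K$ is seldom much smaller than $\delta\,w_\kappa(\delta)^{d-1}$ at depth $\delta$. For $\kappa=\infty$ it is an integral counterpart of~\cite[Theorem 4.2]{AAFM}, which is proved there by polarity. We use the gradient of a regularised barrier, which handles all $\kappa$ at once.

\begin{lemma}\label{lem:shell}
Let $K\subset[-2,2]^d$ be a convex body, let $0<\delta\leq2$, and put $\Sigma_\delta=\{y\in K:\delta/2<\delta_K(y)\leq\delta\}$. Then
\[ \vol\Sigma_\delta\leq C\delta\qquad\text{and}\qquad\int_{\Sigma_\delta}\frac{dy}{v_K(y)^2}\leq\frac{C}{\delta\,w_\kappa(\delta)^{2(d-1)}}. \]
\end{lemma}

\begin{proof}
The inner and outer parallel bodies of $K$ at distance at most $3$ are convex subsets of $[-5,5]^d$, so their surface areas are at most $C$. The coarea formula gives
\begin{equation}\label{eq:tube}
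  \vol\{y\in\R^d:\dist(y,\partial K)\leq r\}\leq Cr\qquad(0<r\leq3).
\end{equation}
This proves the first inequality. Write $w=w_\kappa(\delta)$. If $\kappa<2$, the second inequality follows from the first, since $w\leq\sqrt2\,\delta$ and $v_K\geq(\delta/2)^d\vol B$ on $\Sigma_\delta$.

Suppose that $\kappa\geq2$. Take $b$ from Proposition~\ref{prop:barrier}, and set
\[ \gamma=\frac{72\nu^2}{w^2},\qquad Q(y)=H(y)+\gamma I,\qquad T(y)=y+\gamma^{-1}\nabla b(y). \]
Let $y\in\Sigma_\delta$. By~\eqref{eq:barrier} we have $H(y)\preceq36\nu^2\delta^{-2}I$, so the condition number of $Q(y)$ is at most $1+w^2/(2\delta^2)\leq1+\kappa/2\leq\kappa$. Since $Q(y)\succeq H(y)$, Proposition~\ref{prop:barrier}(a) gives $y+Q(y)^{-1/2}B\subset K$. Therefore
\[ v_K(y)^{-2}\leq C\det Q(y)=C\gamma^d\det DT(y). \]
The map $T$ is the gradient of a strictly convex function on $\inte K$, so it is injective. The integral is thus at most $C\gamma^d\vol T(\Sigma_\delta)$.

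Now $w^2/\delta=\min\{\kappa\delta,1\}$ lies in $[\delta/2,1]$. Using~\eqref{eq:barrier} again, for $y\in\Sigma_\delta$ we obtain
\[ \dist(T(y),\partial K)\leq\delta+\frac{2\nu}{\gamma\delta}\leq\frac{3w^2}{\delta}\leq3. \]
By~\eqref{eq:tube}, the integral is at most $C\gamma^dw^2/\delta\leq Cw^{2-2d}/\delta$.
\end{proof}

Polytopes satisfy a stronger estimate, of the same type as the known bounds for their wet part~\cite{BL}. We include the short proof.

\begin{lemma}\label{lem:polytope}
Let $\kappa=\infty$, and let $K\subset[-2,2]^d$ be a full-dimensional polytope with at most $n$ facets. For $0<\eta<1/2$ and $t>0$,
\[ \vol\{y\in K:\delta_K(y)\geq\eta,\ v_K(y)\leq t\}\leq Cn^d\,t\log^{d-1}(1/\eta). \]
\end{lemma}

\begin{proof}
Let $a_i$ be the unit outer normal of the $i$-th facet, and let $\sigma_i(y)$ be the distance from $y$ to its hyperplane. For $y$ in the set under consideration, $\eta\leq\sigma_i(y)\leq4\sqrt d$. For a set $J$ of $d$ indices, put $D_J=|\det(a_i)_{i\in J}|$.

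Given $y$, choose $J$ to maximise $D_J/\prod_{i\in J}\sigma_i(y)$. Then $D_J>0$. By Cramer's rule, each $a_j/\sigma_j(y)$ is a combination of the vectors $a_i/\sigma_i(y)$, $i\in J$, with coefficients in $[-1,1]$. By the Cauchy--Schwarz inequality, $|\langle a_j,h\rangle|\leq\sigma_j(y)$ for every $j$ and every $h$ in the ellipsoid
\[ E=\Big\{h:\sum_{i\in J}\frac{\langle a_i,h\rangle^2}{\sigma_i(y)^2}\leq\frac1d\Big\}. \]
So $y+E\subset K$. Hence $\vol E\leq t$, which gives $\prod_{i\in J}\sigma_i(y)\leq CtD_J$.

For fixed $J$, the affine map $y\mapsto(\sigma_i(y))_{i\in J}$ multiplies volumes by $D_J$. Also, the set $\{\sigma\in[\eta,4\sqrt d]^d:\prod_i\sigma_i\leq r\}$ has volume at most $r\log^{d-1}(4\sqrt d/\eta)$, as one sees by integrating first in one coordinate. Each of the at most $n^d$ sets $J$ therefore contributes at most $Ct\log^{d-1}(1/\eta)$.
\end{proof}

\section{Variable Mirror Algorithm}\label{sec:algorithm}

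In this section we present the algorithm. It maintains a polytope $K_k$, cut out by the subgradients, and an open set $V_k$ that is known to miss $S$. The mirror is given by the largest ellipsoid in $K_k$ whose centre has not been ruled out.

\begin{algorithm}[H]
\caption{Variable mirror algorithm for abstract convex functions}\label{alg}
\begin{algorithmic}[1]
\State Select $\eps\in(0,1/4)$ and $\kappa\in[1,\infty]$. Set $K_0=[-2,2]^d$, $V_0=\emptyset$, $k=0$.
\While{$\Omega_k=\{z\notin V_k: z+\eps B\subset K_k\}$ is nonempty}
\State\label{step:ellipsoid} Pick $z_k\in\Omega_k$ and $E_k=P_k^{1/2}B\in\E$ maximising $\vol E_k$ subject to $z_k+E_k\subset K_k$.
\State\label{step:mirror} Pick $x_k\in\Argmin_{x\in X}\|\psi(x)-z_k\|_{E_k}$ and set $s_k=\psi(x_k)$.
\State Take $u_k\in\partial_Lf(x_k)$ with slope $g_k\in B$. If $g_k=0$, return $x_k$.
\State Set $K_{k+1}=\{y\in K_k:\langle g_k,y-s_k\rangle\leq0\}$.
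\State\label{step:empty} Set $V_{k+1}=V_k\cup\{y:\|y-z_k\|_{E_k}<\|s_k-z_k\|_{E_k}\}$.
\State Set $k=k+1$.
\EndWhile
\State Return an iterate with the smallest value of $f$.
\end{algorithmic}
\end{algorithm}

Step~\ref{step:ellipsoid} is well defined, since $\Omega_k$ is a compact subset of $\inte K_k$ and $v_{K_k}$ is upper semicontinuous. It makes no access to $X$ or $f$. Step~\ref{step:mirror} is a mirror step with the $\kappa$-conditioned mirror $\Phi_k(y)=\frac12\langle P_k^{-1}y,y\rangle$ and with $\lambda_k=\langle P_k^{-1}z_k,\psi\rangle$. When $\kappa=1$ the matrix $P_k$ is scalar, so after rescaling every step uses the same mirror $\frac12\|\cdot\|^2$.

Each iteration makes progress in one of two ways. If $s_k$ is near $z_k$, the cut removes a fixed proportion of the ellipsoid. Otherwise, a fixed proportion of it is found to be empty. The following lemma turns this into a packing bound.

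\begin{lemma}\label{lem:packing}
For $t>0$, let $J_t$ be the set of iterations $k$ with $g_k\neq0$ and $t/2<\vol E_k\leq t$. Suppose that $J_t$ is nonempty, let $i$ be its first element, and put $K=K_i$. Then
\[ |J_t|\leq\frac Ct\vol W,\quad\text{where } W=\{y\in K:\delta_K(y)\geq\eps/4,\ v_K(y)\leq2^dt\}. \]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:inW}
  z_k+\tfrac34E_k\subset W\qquad\text{for all }k\in J_t.
\end{equation}
We have $K_k\subset K$ and $z_k\in\Omega_k\subset\Omega_i$. The choice made at iteration $i$ therefore gives $v_K(z_k)\leq\vol E_i\leq t$. Let $h\in\frac34E_k$. Then
\[ z_k+h+\tfrac\eps4B=\tfrac14(z_k+\eps B)+\tfrac34\big(z_k+\tfrac43h\big)\subset K. \]
Since $z_k-h\in K$, Lemma~\ref{lem:john}(ii) gives $v_K(z_k+h)\leq2^dt$. This proves~\eqref{eq:inW}.

Call $k\in J_t$ \emph{near} if $\|s_k-z_k\|_{E_k}<1/2$, and \emph{far} otherwise. To each $k$ we attach a set $A_k\subset z_k+\frac34E_k$.

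If $k$ is near, let $e$ maximise $\langle g_k,\cdot\rangle$ on $E_k$, and put $A_k=z_k+\frac58e+\frac18E_k$. For $y\in A_k$,
\[ \langle g_k,y-z_k\rangle\geq\tfrac12\langle g_k,e\rangle>\langle g_k,s_k-z_k\rangle. \]
Hence $A_k\subset K_k\setminus K_{k+1}$. The sets attached to near iterations are thus pairwise disjoint.

If $k$ is far, put $A_k=z_k+\tau E_k$, where $\tau=1/(10\sqrt d)$. Suppose that $j<k$ are both far and that $y\in A_j\cap A_k$. Then
\[ y+\tfrac12E_k\subset z_k+E_k\subset K_j\qquad\text{and}\qquad 2z_j-y\in K_j. \]
Lemma~\ref{lem:john}(ii) gives $z_j+\frac14E_k\subset K_j$. Since $E_j$ attains $v_{K_j}(z_j)$, Lemma~\ref{lem:john}(i) gives $E_k\subset4\sqrt d\,E_j$. Consequently,
\[ \|z_k-z_j\|_{E_j}\leq(4\sqrt d+1)\tau<\tfrac12\leq\|s_j-z_j\|_{E_j}. \]
So $z_k\in V_{j+1}\subset V_k$, a contradiction. The sets attached to far iterations are therefore pairwise disjoint as well.

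Every $A_k$ lies in $W$ and has volume at least $\tau^dt/2$. Hence $|J_t|\leq4\tau^{-d}\vol W/t$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} returns an $\eps$-solution after at most $Cw_\kappa(\eps)^{1-d}$ mirror steps.
\end{theorem}

\begin{proof}
We begin with the output. If $g_k=0$, then $x_k$ is a global minimiser. Suppose instead that the algorithm stops because $\Omega_k=\emptyset$. Let $x^*$ be a minimiser and $s^*=\psi(x^*)$. By Step~\ref{step:mirror}, the set $V_k$ misses $S$, so $s^*+\eps B\not\subset K_k$. As $s^*+\eps B\subset K_0$, there is $j<k$ with $\langle g_j,s^*-s_j\rangle+\eps\|g_j\|>0$. Then
\[ f(x^*)\geq f(x_j)+\langle g_j,s^*-s_j\rangle>f(x_j)-\eps, \]
and the output is an $\eps$-solution.

We now count the iterations. Let $\Delta$ be the set of integer powers of two in $[\eps/4,2]$. The set $W$ of Lemma~\ref{lem:packing} is covered by the shells $\Sigma_\delta$ of $K$, with $\delta\in\Delta$. By Lemma~\ref{lem:shell} and Markov's inequality,
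\[ \vol(W\cap\Sigma_\delta)\leq C\min\Big\{\delta,\ \frac{t^2}{\delta\,w_\kappa(\delta)^{2(d-1)}}\Big\}. \]
With $t_\delta=\delta\,w_\kappa(\delta)^{d-1}$, Lemma~\ref{lem:packing} gives
\[ |J_t|\leq C\sum_{\delta\in\Delta}w_\kappa(\delta)^{1-d}\min\Big\{\frac{t_\delta}t,\frac t{t_\delta}\Big\}. \]
The polytope $K$ varies with $t$, but it no longer appears in this bound. We sum over $t=2^l$, $l\in\mathbb Z$. For each $\delta$ the minima add up to at most $4$. At most one iteration has $g_k=0$, so the number of iterations is at most
\[ 1+C\sum_{\delta\in\Delta}w_\kappa(\delta)^{1-d}. \]
Since $w_\kappa(2\delta)\geq\sqrt2\,w_\kappa(\delta)$ and $d\geq2$, the terms decrease geometrically as $\delta$ grows. The result follows from $w_\kappa(\eps/4)\geq w_\kappa(\eps)/4$ and $w_\kappa(\eps)\leq1$.
\end{proof}

The algorithm is much faster on finite maxima, without being told the number of pieces.

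\begin{theorem}\label{thm:finite}
Under Assumption~\ref{ass}, suppose that $f$ is the maximum of $m$ functions from $L$ with slopes in $B$, and that each $u_k$ is one of these functions, active at $x_k$. Then Algorithm~\ref{alg} with $\kappa=\infty$ stops after at most $Cm^d\log^d(1/\eps)$ mirror steps.
\end{theorem}

\begin{proof}
The cuts have at most $m$ different normals, so each $K_k$ has at most $m+2d$ facets. Lemmas~\ref{lem:polytope} and~\ref{lem:packing} give $|J_t|\leq Cm^d\log^{d-1}(1/\eps)$ for all $t$. Since $\eps^d\vol B\leq\vol E_k\leq4^d$, at most $C\log(1/\eps)$ of the sets $J_{2^l}$ are nonempty.
\end{proof}

\begin{remark}
The mirror steps need not be exact. Suppose that Step~\ref{step:mirror} only achieves $\alpha$ times the minimal distance, for a known $\alpha\geq1$. If the radius in Step~\ref{step:empty} is divided by $\alpha$, then $V_k$ still misses $S$, and Lemma~\ref{lem:packing} holds with $\tau/\alpha$ in place of $\tau$. Both theorems remain true with an extra factor $\alpha^d$.
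\end{remark}

\subsection{Implications for two classical settings}

Take $\psi(x)=x$. Theorem~\ref{thm:upper} says that a convex Lipschitz function can be minimised over any compact set $X\subset\R^d$ with $O(\eps^{-(d-1)})$ Euclidean projections onto $X$. If the inner product may vary, $O(\eps^{-(d-1)/2})$ projections suffice. The function is evaluated only at feasible points.

Next, let $X\subset\R^n$ be compact with nonempty interior. Suppose that $f$ is Lipschitz and $f+\rho\|\cdot\|^2$ is convex on an open convex set containing $X$. On $X$, the function $f$ is then a supremum of quadratics $y\mapsto f(x)+\langle g,y-x\rangle-\rho\|y-x\|^2$ with bounded coefficients. We may take $\psi(x)=(x,\|x\|^2)$ and $d=n+1$. So a nonsmooth weakly convex function can be globally minimised with $O(\eps^{-n/2})$ values and subgradients, with no logarithmic factor.

\section{Lower Bounds}\label{sec:lower}

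In this section $X\subset B$ and $\psi(x)=x$. We hide the solution in one of many places, as is standard in complexity theory~\cite{NY}.

\begin{lemma}\label{lem:hide}
Consider a finite family of problems, indexed by $z\in Z$, whose sets of $\eps$-solutions are pairwise disjoint. Suppose that each permitted query has a default answer that is valid for all but at most one of the problems. If a method makes at most $N$ queries and solves each problem with probability at least $1/2$, then $N\geq|Z|/2-1$.
\end{lemma}

\begin{proof}
In every problem, give the default answer whenever it is valid. Fix the random choices of the method and run it on the default answers. This is its actual run for all but at most $N$ of the problems, and the output of this run solves at most one problem. So the method solves at most $N+1$ problems. Averaging over the random choices gives $N+1\geq|Z|/2$.
\end{proof}

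We will use the following family twice. Let $e_d$ be the last coordinate vector. Given $a\in(-1,1)$ and a finite set $Z\subset\{y\in B:y_d=a\}$, define
\begin{equation}\label{eq:slab}
  f(y)=|y_d-a|,\qquad X'=\{y\in B:|y_d-a|\geq2\eps\},\qquad X_z=X'\cup\{z\}.
\end{equation}
The only $\eps$-solution on $X_z$ is $z$. A step minimises a function $G=\Phi-\langle p,\cdot\rangle$. Its default answer is a minimiser of $G$ on $X'$, together with the value of $f$ and the slope $\pm e_d$ of the active piece. This answer is valid for $X_z$ unless $G(z)<\beta$, where $\beta=\min_{X'}G$. To apply Lemma~\ref{lem:hide}, it is enough to show that $G<\beta$ at no more than one point of $Z$.

\begin{theorem}\label{thm:lower}
For $0<\eps<1/4$ and $\kappa\in[1,\infty]$,
\[ N(\eps,\kappa)\geq\tfrac12\big(8w_\kappa(\eps)\big)^{1-d}-1. \]
Moreover, when $X$ is the unit sphere, at least $\frac12(4\sqrt\eps)^{1-d}-1$ queries are needed even by methods that know $X$ and may request a value and a subgradient at any point of $X$.
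\end{theorem}

\begin{proof}
Suppose first that $\kappa\leq1/\eps$. We use~\eqref{eq:slab} with $a=0$. Let $Z$ be a maximal subset of the disc $\{y\in\frac12B:y_d=0\}$ with pairwise distances greater than $4\sqrt\kappa\,\eps$. The balls of that radius centred on $Z$ cover the disc, so $|Z|\geq(8\sqrt\kappa\,\eps)^{1-d}$.

Let $\Phi$ be $\kappa$-conditioned with parameter $\mu$, and suppose that $G<\beta$ at two distinct points $z,z'\in Z$. Their midpoint $y$ satisfies $G(y)\leq\beta-\frac\mu8\|z-z'\|^2$. The points $y\pm2\eps e_d$ lie in $X'$, and $\frac{\kappa\mu}2\|\cdot\|^2-G$ is convex. Hence
\[ \beta\leq\frac{G(y+2\eps e_d)+G(y-2\eps e_d)}2\leq G(y)+2\kappa\mu\eps^2\leq\beta-\frac\mu8\|z-z'\|^2+2\kappa\mu\eps^2. \]
This gives $\|z-z'\|\leq4\sqrt\kappa\,\eps$, a contradiction. Lemma~\ref{lem:hide} now proves the bound for $\kappa\leq1/\eps$.

The case $\kappa>1/\eps$ follows from the last assertion, which we prove next. Let $X$ be the unit sphere, and let $Z\subset X$ be maximal with pairwise distances greater than $4\sqrt\eps$. Projecting the resulting cover of $X$ onto a hyperplane shows that $|Z|\geq(4\sqrt\eps)^{1-d}$. The caps $U_z=\{x\in X:\|x-z\|<2\sqrt\eps\}$, $z\in Z$, are pairwise disjoint. Define
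\[ f_z(x)=\max_{\theta\in X\setminus U_z}\big(\langle\theta,x\rangle-1\big)=-\tfrac12\dist(x,X\setminus U_z)^2. \]
This function satisfies Assumption~\ref{ass}. It vanishes outside $U_z$ and $f_z(z)=-2\eps$, so its $\eps$-solutions lie in $U_z$. At a query point $x$, the answer with value $0$ and slope $x$ is valid whenever $x\notin U_z$. Lemma~\ref{lem:hide} applies again.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the trivial bound $N(\eps,\kappa)\geq1$, prove~\eqref{eq:main}.

One might hope to gain from a single mirror that is nonsmooth or has unbounded condition number. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point. We call a mirror \emph{nondegenerate} if the Hessian in this expansion is positive definite on a set of positive measure. This includes every strongly convex mirror, and every mirror that is $C^2$ with positive definite Hessian near some point.

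\begin{theorem}\label{thm:fixed}
For every nondegenerate mirror $\Phi$ there is $c>0$ such that, for all sufficiently small $\eps$, a method that uses only $\Phi$ needs at least $c\,\eps^{1-d}$ steps to return an $\eps$-solution with probability $1/2$ in the worst case. This holds even when $f$ is a known maximum of two functions from $L$.
\end{theorem}

\begin{proof}
By countable subadditivity, there are $0<\mu\leq M$, $r\in(0,1)$ and a Borel set $\Gamma\subset(1-r)B$ of positive measure, such that $\Phi$ is differentiable at each $z\in\Gamma$ and
\begin{equation}\label{eq:alexandrov}
  \mu\|h\|^2\leq\Phi(z+h)-\Phi(z)-\langle\nabla\Phi(z),h\rangle\leq M\|h\|^2\qquad(\|h\|\leq r).
\end{equation}
By Fubini's theorem, some slice $\Gamma\cap\{y_d=a\}$ has positive $(d-1)$-dimensional measure. Put $R=6M/\mu$ and let $\eps\leq r/R$. Let $Z$ be a maximal subset of the slice with pairwise distances greater than $R\eps$. Then $|Z|\geq c'\eps^{1-d}$, with $c'>0$ independent of $\eps$.

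In the family~\eqref{eq:slab}, suppose that $G<\beta$ at distinct points $z,z'\in Z$. Put $e=(z'-z)/\|z'-z\|$ and $q=\nabla G(z)$. By convexity $G(z+R\eps e)\leq\beta$, and so~\eqref{eq:alexandrov} gives
\[ G(z)+R\eps\langle q,e\rangle\leq\beta-\mu R^2\eps^2. \]
We combine this with $G(z)\leq\beta$, using the weights $1/R$ and $1-1/R$, to get
\[ G(z)+\eps\langle q,e\rangle\leq\beta-6M\eps^2. \]
The points $z+\eps e\pm2\eps e_d$ are at distance $\sqrt5\,\eps\leq r$ from $z$, and they lie in $X'$. By~\eqref{eq:alexandrov}, the average of $G$ over these two points is at most
\[ G(z)+\eps\langle q,e\rangle+5M\eps^2<\beta. \]
This contradicts the definition of $\beta$, and Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\section{The Abstract Mirror Descent Recursion}\label{sec:md}

If $S$ is convex and $\Phi=\frac12\|\cdot\|^2$, then~\eqref{eq:md} is the classical dual averaging method~\cite{NesterovDA} for the convex function $F$ on $S$. With suitable step sizes, it minimises every $f$ satisfying Assumption~\ref{ass}. We show that no mirror has this property when $S$ is not convex. The proof starts from the idea behind the Bunt--Motzkin theorem: a nonconvex set has a point with two projections (see~\cite{BWYY} for Bregman projections).

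\begin{theorem}\label{thm:md}
Suppose that $S\subset B$ is compact and not convex, and let $\Phi$ be any mirror. There are $u\in L$ with unit slope and $\gamma>0$ such that $f=\max\{u,-u\}$ has the following property. For every sequence $(c_k)$ there is $\lambda_0\in L$ for which the iterates of~\eqref{eq:md}, with $u_k$ an active piece of $f$, satisfy $f(x_k)\geq\min f+\gamma$ for all $k$.
\end{theorem}

\begin{proof}
Let $\phi^*(p)=\max_{s\in S}(\langle p,s\rangle-\Phi(s))$, and let $Y(p)$ be the set of maximisers. Then $\partial\phi^*(p)=\co Y(p)$, where $\co$ is the ordinary convex hull. Since $S$ is closed, is not convex and lies in no hyperplane, there is $y\in(\inte\co S)\setminus S$. The function $\phi^*-\langle\cdot,y\rangle$ is coercive. At a minimiser $p$ we have $y\in\co Y(p)$, so $Y(p)$ contains two distinct points $s^+$ and $s^-$.

As $d\geq2$, some $s^*\in S$ is off the line through $s^+$ and $s^-$. Choose an affine function $\ell$, with unit slope $g$, such that $\ell(s^*)=0$ and $\ell(s^\pm)=\pm\gamma$ for some $\gamma>0$. Put $u=\ell\circ\psi$, so that $\min f=0$. If $t>0$ and $s\in Y(p+tg)$, comparison with $s^+$ gives
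\[ \phi^*(p)+t\ell(s)\geq\langle p,s\rangle-\Phi(s)+t\ell(s)\geq\phi^*(p)+t\gamma. \]
So $\ell(s)\geq\gamma$. In the same way, $\ell(s)\leq-\gamma$ if $t<0$.

Choose $t_0\neq0$ outside the countable set of sums $\pm c_0\pm\dots\pm c_k$, and let $\lambda_0$ have slope $p+t_0g$. Since $u_k=\pm u$, each $\lambda_k$ has slope $p+t_kg$ with $t_k\neq0$. Hence $f(x_k)\geq\gamma$.
\end{proof}

On the test problem of~\cite{DU}, the failure occurs from every starting point.

\begin{example}
That problem has $X=\R$, $\phi(x)=\frac34x^4$, abstract linear functions $ax^3+bx$, and
\[ f(x)=\max\{x^3-12x,\,-x^3+6x\}=|x^3-9x|-3x. \]
Suppose that $\sum_kc_k=\infty$ and that each $u_k$ is an active piece. We claim that $f(x_k)\to+\infty$.

Both pieces equal $-9$ at $x=3$, so $\lambda_k(3)=\lambda_0(3)+9\sum_{j<k}c_j$. Fix $k$, and write $x=x_k$ and $\lambda_k(y)=ay^3+by$. Since $x$ minimises $q=\phi-\lambda_k$, we have $b=3x^3-3ax^2$ and
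\[ 0\leq q(y)-q(x)=(y-x)^2\Big(\tfrac34y^2+\big(\tfrac32x-a\big)y+\tfrac94x^2-2ax\Big)\quad\text{for all }y. \]
The last factor has discriminant $a^2+3ax-\frac92x^2$, which must be nonpositive. Thus $|a|\leq5|x|$ and $|b|\leq18|x|^3$. It follows that
\[ \lambda_0(3)+9\sum_{j<k}c_j=27a+3b\leq135|x_k|+54|x_k|^3. \]
So $|x_k|\to\infty$, which proves the claim.

This does not contradict the convergence theorem of~\cite{DU}, whose hypothesis on the Bregman divergence must fail here. The sums $\sum_{j<k}c_j$ grow slowly for the step sizes used there, so the iterates can stay near the solution for a long time before they leave. On a compact interval containing the solution, Theorem~\ref{thm:finite} applies with $d=m=2$. Algorithm~\ref{alg} then solves the problem by minimising $O(\log^2(1/\eps))$ polynomials of degree six.
\end{example}

\section{Conclusion}

Under Assumption~\ref{ass}, mirror steps and abstract subgradients suffice for global minimisation, with no condition linking the objective to the mirror. The optimal number of steps has order $\eps^{-(d-1)}$ for the Euclidean mirror and $\eps^{-(d-1)/2}$ for a variable one. Formula~\eqref{eq:main} gives the whole transition between the two.

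Our results count mirror steps in fixed dimension. We have not optimised the dependence on $d$, which is at least exponential by Theorem~\ref{thm:lower}, nor estimated the arithmetic cost of Step~\ref{step:ellipsoid}. We do not know whether the power of the logarithm in Theorem~\ref{thm:finite} is optimal, or whether nondegeneracy can be removed from Theorem~\ref{thm:fixed}.

\begin{thebibliography}{99}

\bibitem{AM} A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. In \emph{SWAT 2018}, LIPIcs 101, 4:1--4:12, 2018.

\bibitem{Andramonov} M. Yu. Andramonov. Convergence of a numerical abstract convexity algorithm. \emph{Izv. Math.}, 73(1):3--19, 2009.

\bibitem{ARG} M. Andramonov, A. Rubinov and B. Glover. Cutting angle methods in global optimization. \emph{Appl. Math. Lett.}, 12(3):95--100, 1999.

\bibitem{AAFM} R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

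\bibitem{BL} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35:274--291, 1988.

\bibitem{BO} A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. arXiv:1511.08609.

\bibitem{BWYY} H. H. Bauschke, X. Wang, J. Ye and X. Yuan. Bregman distances and Chebyshev sets. \emph{J. Approx. Theory}, 159:3--25, 2009.

\bibitem{BLT} E. Bednarczuk, D. Lorenz and T. H. Tran. Proximal algorithms for a class of abstract convex functions. arXiv:2402.17072.

\bibitem{DU} R. D\'iaz Mill\'an and J. Ugon. Global minimisation of nonconvex functions by generalising the mirror descent method. arXiv:2402.04281.

\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17:1--20, 1970.

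\bibitem{HKMR} S. Har-Peled, N. Kumar, D. M. Mount and B. Raichel. Space exploration via proximity search. arXiv:1412.1398.

\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 187--204. Interscience, 1948.

\bibitem{KR} S. S. Kutateladze and A. M. Rubinov. Minkowski duality and its applications. \emph{Russian Math. Surveys}, 27(3):137--191, 1972.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NesterovDA} Yu. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120:221--259, 2009.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

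\bibitem{PR} D. Pallaschke and S. Rolewicz. \emph{Foundations of Mathematical Optimization}. Kluwer, 1997.

\bibitem{Rubinov} A. Rubinov. \emph{Abstract Convexity and Global Optimization}. Kluwer, 2000.

\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Math. Dokl.}, 37:226--230, 1988.

\end{thebibliography}

\end{document}
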